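# Algorithm Design for Bandit Learning with a Travel Budget in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile agent that learns which location pays best must travel between the locations it samples. Existing work gives the optimal regret under a travel budget for equal distances, and nearly gives it for unequal distances when the number of arms is essentially constant. For many arms at unequal distances, or for a continuum of arms, the trade-off has remained open. We characterize the travel needed to reach a target regret by a sum of lengths of paths, each allowed to skip a prescribed number of arms. For any finite metric, the formula is tight up to universal constants, with no logarithmic loss. For Lipschitz rewards, it is tight up to a constant in the regret and a factor logarithmic in the doubling dimension in the travel. A polynomial-time algorithm attains it by finishing the study of remote arms early. Examples show that the shortest Hamiltonian path alone does not determine the optimal regret, even up to subpolynomial factors.

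## I. Introduction

In a stochastic bandit problem, an agent repeatedly samples one of several arms and competes with the arm of highest mean. The arms may be points of a metric space on which the mean is Lipschitz (e.g., [1]). Since changing arms is often costly, many studies limit the number of switches (e.g., [2]) or of batches (e.g., [3], [4], [5]). Others charge for movement when rewards are adversarial (e.g., [6], [7]).

However, counting switches ignores where the arms are. Simchi-Levi and Xu [8] impose a budget on the total switching cost, and ask how the optimal regret depends on the budget and on the structure of the costs. For unit costs they answer this up to logarithmic factors, for any number $K$ of arms. For general symmetric costs they describe their answer as partial. Their policy repeats a shortest Hamiltonian path, and their bounds are shown to almost match only when $K=\tilde O(1)$. Two other studies give upper bounds for a moving agent, by routing each batch along a travelling salesman tour [9] or by planning on a graph [10].

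Our starting point is the work of Hao and Duan [11] on continual learning in IoT networks. They treat the order of learning as a routing decision. They first pin down the part of the route on which the learning loss depends, in their case the last region, and then build a short route around that requirement from a spanning tree. A similar separation appears at every accuracy level of our bandit problem. Statistics dictates how many arms a route may skip, and a spanning tree determines which ones.

Two difficulties arise when $K$ grows. First, the agent can sample a few remote arms so heavily that it never needs to return, so the optimal routes are no longer Hamiltonian. Second, a randomized agent can omit each arm with constant probability, so a lower bound cannot assume that any particular route is completed.

We resolve both difficulties and answer the question of [8] for symmetric costs and any number of arms, up to a constant factor in the budget. Let $L(k)$ be the length of a shortest path through all but $k$ arms, and let $M_j=2^{(3/2)^j}$. For a universal constant $C$ and $C\sqrt{KT}\le R\le T/C$, *the least travel that achieves regret $R$ in $T$ rounds is*

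$$
\Theta\Big(L(0)+\sum_{j\ge0:\;M_j\le T/R}L\big(R^2/(TM_j^2)\big)\Big). \tag{1}
$$

We prove this as a special case of a result for Lipschitz bandits on compact metric spaces. As far as we know, no matching bounds on travel were available in either setting.

## II. System Model and Problem Formulation

We first describe the agent and its two costs. We then state the problem and fix the scales used in the analysis.

### A. System Model of Bandit Learning in a Metric Space

The arms form a compact metric space $(X,d)$. In round $t=1,\dots,T$, the agent pulls an arm $x_t$ and receives a fresh reward from that arm's distribution. The first arm may be chosen freely.

**Assumption 1.** A reward $y$ of arm $x$ has mean $\mu(x)\in[0,1]$ and satisfies $\mathbb E e^{a(y-\mu(x))}\le e^{a^2/2}$ for all real $a$. Moreover, $|\mu(x)-\mu(x')|\le\Lambda d(x,x')$ for a known $\Lambda>0$. For finite $X$ we allow $\Lambda=\infty$, which places no restriction on the means.

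Write $\mu^*=\max_x\mu(x)$. The regret and travel of a possibly randomized policy are

$$
\mathrm{Reg}=\sup\ \mathbb E\sum_{t=1}^T\big(\mu^*-\mu(x_t)\big),\qquad \mathrm{Trav}=\sum_{t=1}^{T-1}d(x_t,x_{t+1}),
$$

where the supremum is over all instances satisfying Assumption 1.

### B. Problem Formulation

We seek $S^*(R)$, the infimum of budgets $S$ for which some policy has $\mathrm{Reg}\le R$ and $\mathrm{Trav}\le S$ almost surely on every instance. Our lower bounds also hold if the budget constrains only expected travel.

Fix a target $0<R\le T/2$ and define

$$
\varepsilon=R/T,\qquad r=\varepsilon/\Lambda,\qquad Q=T\varepsilon^2=R^2/T,
$$

with $r=0$ when $\Lambda=\infty$. Roughly, $Q$ is the number of arms that can be estimated to accuracy $\varepsilon$ within the horizon.

Let $N$ be a maximal subset of $X$ whose pairwise distances exceed $r$, and let $K=|N|$. Thus $N=X$ when $\Lambda=\infty$. We assume $K\ge2$, since otherwise staying at the point of $N$ has regret at most $R$. Fix $x_0\in N$.

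Recall that $M_j=2^{(3/2)^j}$, so $M_{j+1}=M_j^{3/2}$. Let $J$ be the largest index with $M_J\le1/\varepsilon$. For $0\le j\le J$, choose a maximal subset $N_j\subseteq N$ that contains $x_0$ and has pairwise distances exceeding $rM_j$. Let $\pi_j(x)$ be a point of $N_j$ nearest to $x\in N$, so that $d(x,\pi_j(x))\le rM_j$. The results hold for every such choice.

Finally, let $\delta\ge0$ be the least number such that $|\pi_j^{-1}(z)|\le M_j^\delta$ for all $j\le J$ and $z\in N_j$. If $\Lambda=\infty$, then $\delta=0$. If $X$ has doubling dimension $D_0$, then $\delta\le3D_0$. Indeed, a ball of radius $rM_j$ is covered by $(4M_j)^{D_0}\le M_j^{3D_0}$ balls of radius $r/2$, each holding at most one point of $N$.

## III. The Agent's Necessary Travel in Closed Form

In this section, we define the travel formula and show that no policy can do substantially better.

### A. The Travel Formula

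For a finite set $Y$, let $\ell(Y)$ be the length of its shortest Hamiltonian path, with $\ell(\emptyset)=0$. By shortcutting, $\ell$ is monotone under inclusion. Also, $\ell(Y)$ is at most twice the weight of any connected graph whose vertices include $Y$.

Put $H=\ell(N)$. Let $L_j$ be the least length of a path in $N_j$ that visits $\pi_j(x)$ for all but at most $Q/M_j^2$ points $x\in N$. The empty path is allowed. Define

$$
B(R)=H+\sum_{j=0}^J L_j. \tag{2}
$$

When $\Lambda=\infty$, this is the expression in (1).

To interpret (2), suppose that by round $T/M$ some location is not yet known to accuracy $\varepsilon M$. A peak of that height could hide there and cause regret of order $R$. The agent must therefore keep returning as $M$ decreases. Its only alternative is to collect samples in advance, and in $T/M$ rounds it can bring only about $Q/M$ arms to the final accuracy $\varepsilon$.

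### B. Analysis of the Lower Bound

Let $\mathbb P_0$ denote the instance in which all rewards are standard Gaussian. The first lemma is a change of measure of the kind used in [3], [4], [8].

**Lemma 1.** Let $1\le M\le1/\varepsilon$, $\Delta=\varepsilon M/4$ and $z\in X$. Let $0\le n\le t\le T$, with $t$ an integer. Let $E$ be the event that at most $n$ of the first $t$ pulls lie within distance $rM/4$ of $z$. Every policy satisfies

$$
\mathrm{Reg}\ge\Delta(t-n)\,e^{-n\Delta^2}\,\mathbb P_0(E)^2 .
$$

The next lemma shows that random omissions save only a constant factor. It is a form of the integrality-gap bound for Steiner trees (e.g., [12]), and we give a direct proof.

**Lemma 2.** Let $G\subseteq X$ be finite, with pairwise distances exceeding $b\ge0$. Suppose that, for each $z\in G$, a random route visits a point within distance $b/4$ of $z$ with probability at least $3/4$. Then its expected length is at least $\ell(G)/8$.

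Applying these lemmas in a sequence of time windows gives the following.

**Proposition 1.** Let $w=\lceil\log_{3/2}(8+\delta)\rceil$. If a policy has $\mathrm{Reg}\le R/2000$, then $K\le Q$ and

$$
\mathbb E_0[\mathrm{Trav}]\ge\frac{B(R)}{8(w+1)} .
$$

Thus the target is out of reach, up to a constant, when $K>Q$. It remains to design an algorithm for $K\le Q$.

## IV. An Efficient Algorithm Design, Analysis and Examples

We first give a subroutine that examines a set of arms in two sweeps. We then choose the sets and routes, and evaluate the result on several spaces.

### A. Algorithm Design for One Set of Arms

The agent maintains a nondecreasing *level* $\theta$, which estimates $\mu^*$ from below, and a *champion* arm that last raised it.

Estimating every arm with a union bound would cost a factor $\log K$. We instead use a small random sample of arms to raise the level above almost all means. A sequential test [13] then rejects most arms cheaply. The sampling step follows the idea of [14], and related savings appear in streaming best-arm identification [15], [16]. Here we must also control the regret.

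**Algorithm 1: Screen$(Y,\eta,M)$.**

1. Set $m=|Y|$, $\lambda=2\ln(2mM^2)$ and $n=\lceil\lambda/\eta^2\rceil$. Order $Y$ by doubling a minimum spanning tree and shortcutting its Euler circuit.
2. Let $\theta_0$ be the current level. Go through $Y$ in order, select each arm independently with probability $1/\lambda$, and run Test$(x,\theta_0)$ on the selected arms.
3. Let $\theta_1$ be the current level. Go through $Y$ again and run Test$(x,\theta_1+3\eta)$ on every arm.

*Test$(x,h)$:* Pull $x$ up to $n$ times. Stop and *fail* as soon as the fresh rewards satisfy $\sum_u(y_u-h)\le-1/\eta$. Otherwise *pass*, with average reward $\bar y$. If the test passes and $\bar y-\eta>\theta$, set $\theta=\bar y-\eta$ and make $x$ the champion.

**Lemma 3.** Let $Y\ne\emptyset$, $0<\eta\le1$, $M\ge2$ and $U=(\mu^*-\theta_0)^+$. Conditionally on the history before Algorithm 1 starts:

1. Its pulls incur expected regret $O\big((m+\ln^2M)(U+\eta)/\eta^2\big)$.
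2. For each $x\in Y$, the final level satisfies $\mathbb E(\mu(x)-\theta)^+\le6\eta$.
3. The sum of $(\bar y-\eta-\mu(x))^+$ over its passed tests has expectation at most $\eta/M^2$.

### B. Algorithm Design for the Whole Route

Computing $L_j$ is NP-hard, since it includes the shortest Hamiltonian path problem. We use Garg's theorem [17]: given nonnegative edge weights and an integer $k$, one can find in polynomial time a tree on at least $k$ vertices whose weight is at most twice the minimum.

Apply this to the $K$ points $\pi_j(x)$, $x\in N$, counted with multiplicity, with $k=K-\lfloor Q/M_j^2\rfloor$. Doubling and shortcutting the tree gives a path $P_j$ that is feasible for $L_j$ and has length at most $4L_j$. If $Q/M_j^2\ge K$, we take $P_j$ to be empty.

**Algorithm 2: Routing with Early Completion.**

1. Set $\theta=0$, let $x_0$ be the champion, and set $A_{J+1}=N$.
2. For stages $j=J,J-1,\dots,0$, define
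$$
A_j=\{x\in A_{j+1}:\pi_j(x)\in P_j\},\qquad O_j=A_{j+1}\setminus A_j,\qquad W_j=\pi_j(A_j).
$$
Run Screen$(O_j,\varepsilon,M_j)$ and then Screen$(W_j,\varepsilon M_j,M_j)$, skipping empty sets.
3. Move to the champion and stay there.

The run stops whenever round $T$ ends. The set $O_j$ consists of the remaining arms that the short path $P_j$ omits. They are examined at the final accuracy straight away, and no later stage has to cover them.

**Proposition 2.** There is a universal constant $C_1$ such that, whenever $K\le Q$, Algorithm 2 has $\mathrm{Reg}\le C_1R$ and satisfies $\mathrm{Trav}\le C_1B(R)$ on every run. Given the distances on $N$, its routes are computed in time polynomial in $K$ and $\log T$.

Propositions 1 and 2 together give

$$
S^*(C_1R)\le C_1B(R),\qquad S^*(R/2000)\ge\frac{B(R)}{O(\log(2+\delta))}.
$$

For unrestricted means, the constants multiplying $R$ can be removed.

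**Corollary 1.** Let $\Lambda=\infty$. There is a universal $C$ such that $S^*(R)$ has order (1) for every metric on $K\ge2$ arms and all $C\sqrt{KT}\le R\le T/C$. The implied constants are universal.

The triangle inequality is not essential, as the next result shows.

**Corollary 2.** Suppose the $K\ge2$ arms have unrestricted means and form a connected undirected graph with positive edge lengths. In each round the agent stays put or crosses one edge. Then Corollary 1 holds with the shortest-path metric. Without a budget, the minimax regret on every such graph is $\Theta(\sqrt{KT})$ for $T\ge K$.

For comparison, the bound in [10] is $O(\sqrt{KT\log T}+\mathrm{diam}\cdot K\log T)$. We also obtain explicit rates on a continuum.

**Corollary 3.** Let $X=[0,1]^D$ with Euclidean distance, $\Lambda=1$ and $D$ fixed. For $D\ge2$, the minimax regret under a budget $S\ge1$ is

$$
\Theta\big(T^{(D+1)/(D+2)}+T\,S^{-1/(D-1)}\big).
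$$

For $D=1$, the travel needed for regret $O(T^{2/3})$ is $\Theta(\log\log T)$.

### C. Examples for Illustration

*Equal distances.* If all distances equal one, then $L(k)=(K-1-\lfloor k\rfloor)^+$. Term $j$ of (1) is $\Theta(K)$ when $M_j^2\ge4Q/K$, and it vanishes when $M_j^2\le Q/K$. For $R=C\sqrt{KT}$ and large $T/K$, we get $S^*=\Theta(K\log\log(T/K))$, in line with [2], [8].

*One remote arm.* Let $T=K^2$ with $K$ large. Place $K-1$ arms at mutual distance one, and one arm at distance $K^2$ from all of them. Then $H=\Theta(K^2)$. For $R=C\sqrt{KT}$, every index in (1) has $Q/M_j^2\ge1$, so every $L_j$ is at most $K$. Hence travel $O(H)$ suffices for the optimal regret $O(\sqrt{KT})$.

Now take equal distances, scaled to give the same $H$, and let $R=K^\gamma\sqrt{KT}$ for a small fixed $\gamma>0$. Each $j$ with $2K^\gamma\le M_j\le K^{1/2-\gamma}$ contributes $\Theta(H)$, and there are $\Omega(\log(1/\gamma))$ such indices. Any budget $O(H)$ therefore leaves the regret above $\sqrt{KT}$ by a fixed power of $K$. The two spaces share $K$, $T$ and $H$, yet their optimal regrets under the same budget differ polynomially.

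## V. Conclusion

We characterized the travel that a stochastic bandit learner needs to reach a target regret, and gave a polynomial-time algorithm that attains it. The governing quantity is a sum of partial path lengths. Our bounds determine the budget up to constants, so they do not locate the exact phase transitions that [8] finds for unit costs. Asymmetric costs, and the factor $\log(2+\delta)$ for high-dimensional Lipschitz problems, remain open here.

## Appendix

### A. Proof of Lemma 1

Consider unit-variance Gaussian rewards with means $\mu(x)=(\Delta-\Lambda d(x,z))^+$. If $\Lambda=\infty$, take $\mu(z)=\Delta$ and all other means zero. In both cases $\mu$ vanishes outside the ball of radius $rM/4$ at $z$. Hence

$$
\mathrm{Reg}\ge\Delta(t-n)\,\mathbb P_\mu(E).
$$

Let $\mathbb P'$ be the law under which the first $\lfloor n\rfloor$ pulls in the ball have their means under $\mu$, and all other pulls have mean zero. The laws $\mathbb P'$ and $\mathbb P_\mu$ agree up to the choice of the next pull in the ball. Therefore $\mathbb P'(E)=\mathbb P_\mu(E)$.

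Under $\mathbb P'$, write the reward in round $s$ as $m_s+\xi_s$, with $\xi_s$ standard Gaussian. Then $\sum_s m_s^2\le n\Delta^2$. The likelihood ratio $Z=d\mathbb P_0/d\mathbb P'$ satisfies

$$
Z^2=\exp\Big(-2\sum_s m_s\xi_s-2\sum_s m_s^2\Big)\exp\Big(\sum_s m_s^2\Big).
$$

The first factor has mean one, so $\mathbb E'Z^2\le e^{n\Delta^2}$. By Cauchy–Schwarz, $\mathbb P_0(E)^2\le e^{n\Delta^2}\mathbb P'(E)$, which proves the lemma. ∎

### B. Proof of Lemma 2

List the points $z_1,\dots,z_k$ of $G$ in the order in which the route first enters their balls of radius $b/4$. Consecutive entry points are at distance at least

$$
d(z_a,z_{a+1})-b/2\ge d(z_a,z_{a+1})/2 .
$$

So the route has length at least $\frac12\sum_a d(z_a,z_{a+1})$.

For $u\ge0$, join two points of $G$ if their distance is at most $u$. Let $c(u)$ be the number of components, and let $c'(u)$ be the number of components containing a listed point. Kruskal's algorithm gives

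$$
\mathrm{MST}(G)=\int_0^\infty(c(u)-1)\,du .
$$

At least $c'(u)-1$ steps of the list are longer than $u$. Thus

$$
\sum_a d(z_a,z_{a+1})\ge\int_0^\infty(c'(u)-1)^+\,du .
$$

When $c(u)\ge2$, we have $\mathbb Ec'(u)-1\ge\frac34c(u)-1\ge\frac12(c(u)-1)$. The expected route length is therefore at least $\mathrm{MST}(G)/4\ge\ell(G)/8$. ∎

### C. Proof of Proposition 1

*Feasibility.* Suppose $K>Q$. The balls of radius $r/4$ at the points of $N$ are disjoint. Take $M=1$, $t=T$ and $n=\min\{2T/K,T/2\}$.

Fewer than $T/n=\max\{K/2,2\}$ balls receive more than $n$ pulls, so at most $K/2$ do. Hence some ball has $\mathbb P_0(E)\ge1/2$. Since $n\Delta^2\le Q/(8K)<1/8$, Lemma 1 gives

$$
\mathrm{Reg}\ge\frac\varepsilon4\cdot\frac T2\cdot\frac{e^{-1/8}}4>\frac R{40},
$$

a contradiction. So $Q\ge K\ge2$, and in particular $R\ge1$.

*Required samples.* For $1\le M\le1/\varepsilon$, set

$$
t=\lfloor T/M\rfloor,\qquad n=\frac1{2\varepsilon^2M^2}=\frac T{2QM^2}.
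$$

Since $T/M\ge R\ge1$, we have $t\ge T/(2M)$. Also $n\le T/(4M)$ and $n\Delta^2=1/32$. Lemma 1 now gives

$$
\frac R{2000}\ge\frac R{16}\,e^{-1/32}\,\mathbb P_0(E)^2 ,
$$

so $\mathbb P_0(E)\le1/8$. We have shown:

$(\ast)$ Under $\mathbb P_0$, each ball of radius $rM/4$ receives more than $n$ pulls by round $t$ with probability at least $7/8$.

*The term $H$.* Apply $(\ast)$ with $M=1$, and Lemma 2 with $G=N$ and $b=r$. This gives $\mathbb E_0[\mathrm{Trav}]\ge H/8$.

*The term $L_j$.* Take $M=M_j$, with $t$ and $n$ as above, and let $s=\lfloor T/M_{j+w}\rfloor$. Consider the disjoint balls of radius $rM_j/4$ at the points of $N_j$. Call $z\in N_j$ *early* if its ball receives more than $n$ pulls by round $s$ with probability greater than $1/8$.

On every run, at most $s/n$ balls receive that many pulls by round $s$. So the number of early points is at most

$$
8s/n\le16QM_j^2/M_{j+w}.
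$$

By the choice of $w$, we have $M_{j+w}\ge M_j^{8+\delta}\ge16M_j^{4+\delta}$. Hence the number of points of $N$ that $\pi_j$ maps to early points is at most

$$
16QM_j^{2+\delta}/M_{j+w}\le Q/M_j^2 .
$$

Let $G$ be the set of points of $N_j$ that are not early. A path through $G$ is feasible for $L_j$, so $\ell(G)\ge L_j$. By $(\ast)$, the ball of each $z\in G$ is visited during rounds $s+1,\dots,t$ with probability at least $3/4$. By Lemma 2, the expected travel within this window is at least $L_j/8$.

Windows whose indices are congruent modulo $w$ are disjoint. Thus $w\,\mathbb E_0[\mathrm{Trav}]\ge\frac18\sum_jL_j$. Adding the bound for $H$ completes the proof. ∎

### D. Proof of Lemma 3

For each test, draw all $n$ potential rewards in advance, and let $\bar y$ denote their average even if the test stops early. Each tail of $\bar y-\mu(x)$ beyond $u$ has probability at most $e^{-nu^2/2}$. Note that $\lambda>4$, $e^{-\lambda/2}\le1/8$ and $n\le2\lambda/\eta^2$.

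We first establish two facts about Test$(x,h)$.

*Stopping time.* Suppose $g=h-\mu(x)\ge\eta$, and let $\nu$ be the number of pulls. A Chernoff bound with parameter $g$ gives

$$
\mathbb P(\nu>s)\le\min\{1,e^{g/\eta-g^2s/2}\}.
$$

Summing over $s\ge0$,

$$
\mathbb E\nu\le1+\frac2{\eta g}+\frac2{g^2}\le1+\frac4{\eta g}. \tag{3}
$$

*Failure probability.* Suppose $a=\mu(x)-h>0$. Then $\exp(-2a\sum_u(y_u-h))$ is a nonnegative supermartingale. Its maximal inequality gives

$$
\mathbb P(\text{fail})\le e^{-2a/\eta}. \tag{4}
$$

*Part 1.* Every threshold satisfies $h\ge\theta_0$. With $g=h-\mu(x)$, the gap of $x$ is therefore at most $\min\{1,U+g\}$. Put $\Gamma=(U+\eta)/\eta^2$.

- If $g\ge\eta$, then by (3) the test has expected regret at most $1+4(U+g)/(\eta g)\le5\Gamma$.
- If $g<\eta$, its regret is at most $(U+\eta)n\le2\lambda\Gamma$.

In particular, every test costs at most $2\lambda\Gamma$ in expectation. The first sweep thus costs at most $2m\Gamma$.

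Call an arm *high* if $\mu(x)>\theta_1+2\eta$. In the second sweep, every arm that is not high has $g\ge\eta$ and costs at most $5\Gamma$.

To count the high arms, list the arms with $\mu(x)\ge\theta_0+\eta$ in decreasing order of mean. All high arms are in this list. Call a listed arm *successful* if, in the first sweep, it is selected, passes, and has $\bar y\ge\mu(x)-\eta$. These events are independent, because the whole sweep uses the threshold $\theta_0$. By (4), each has probability at least

$$
\lambda^{-1}(1-e^{-2}-e^{-\lambda/2})\ge\frac1{2\lambda}.
$$

A successful arm ensures $\theta_1\ge\mu(x)-2\eta$, so neither it nor any later arm in the list is high. The expected number of high arms is therefore at most $2\lambda$.

The total expected regret is at most $(7m+4\lambda^2)\Gamma$. Part 1 follows since $\lambda^2=O(m+\ln^2M)$.

*Part 2.* Condition on the first sweep and set $a=\mu(x)-\theta_1-3\eta$. If $a\le0$, the claim is immediate.

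Otherwise, consider the test of $x$ in the second sweep. If it fails, then $\mu(x)-\theta\le3\eta+a$. If it passes, then $\mu(x)-\theta\le\eta+(\mu(x)-\bar y)^+$. By (4) and the tail bound,

$$
\mathbb E(\mu(x)-\theta)^+\le3\eta+ae^{-2a/\eta}+\eta+\sqrt{\pi/(2n)}\le6\eta .
$$

*Part 3.* Each of the at most $2m$ tests contributes at most

$$
\int_\eta^\infty e^{-nu^2/2}\,du\le\frac{e^{-n\eta^2/2}}{n\eta}\le\eta e^{-\lambda/2}=\frac\eta{2mM^2}
$$

in expectation. Summing over the tests proves the claim. ∎

### E. Proof of Proposition 2

We analyze a run that completes all stages and then plays the champion for $T$ rounds. Truncating this run can only reduce its regret and travel.

*Accuracy of the level.* We claim that after stage $j$,

$$
\mathbb E(\mu^*-\theta)^+\le8\varepsilon M_j. \tag{5}
$$

Choose $z\in N$ with $\mu(z)\ge\mu^*-\varepsilon$. The sets $A_j$ and $O_j$ are deterministic.

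If $z\in A_j$, then $\pi_j(z)\in W_j$ has mean at least $\mu^*-\varepsilon-\varepsilon M_j$, and Lemma 3(2) gives (5). Otherwise $z\in O_i$ for some $i\ge j$. It was then screened at accuracy $\varepsilon$, and the level never decreases, so the expectation is at most $7\varepsilon$.

Before stage $J$ we have $(\mu^*-\theta)^+\le1<\varepsilon M_{J+1}$. Hence both calls in every stage $j$ start with $\mathbb EU\le8\varepsilon M_j^{3/2}$.

*Regret of the stages.* Recall that $Q/\varepsilon=R$. If $O_j\ne\emptyset$, then $1\le|O_j|\le Q/M_j^2$. By Lemma 3(1), screening $O_j$ costs

$$
O\Big(\frac Q{M_j^2}(1+\ln^2M_j)\frac{M_j^{3/2}}\varepsilon\Big)=O\Big(R\,\frac{1+\ln^2M_j}{\sqrt{M_j}}\Big).
$$

Since $|W_j|\le K\le Q$ and $\varepsilon M_j\le1$, screening $W_j$ costs

$$
O\Big(Q(1+\ln^2M_j)\frac{\varepsilon M_j^{3/2}}{\varepsilon^2M_j^2}\Big)=O\Big(R\,\frac{1+\ln^2M_j}{\sqrt{M_j}}\Big).
$$

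These bounds sum over $j\ge0$ to $O(R)$.

*Regret of the champion.* Let $V$ be the sum of $(\bar y-\eta-\mu(x))^+$ over all passed tests. The champion $\hat x$ always satisfies $\theta\le\mu(\hat x)+V$. By Lemma 3(3),

$$
\mathbb EV\le\sum_j\frac{\varepsilon+\varepsilon M_j}{M_j^2}=O(\varepsilon).
$$

Together with (5) for $j=0$, this gives $\mathbb E[\mu^*-\mu(\hat x)]=O(\varepsilon)$. Playing the champion costs $O(T\varepsilon)=O(R)$.

*Travel in one stage.* Only stages with $A_{j+1}\ne\emptyset$ make any pulls, and we consider only these. Let

$$
Z_j=O_j\cup W_j\cup W_{j+1},\qquad W_{J+1}=\emptyset .
$$

For $j<J$, the agent starts stage $j$ in $W_{j+1}$. The stage has at most four sweeps, each of length at most $2\ell(Z_j)$. It also has at most four connecting moves, each of length at most $\ell(Z_j)$. Its travel is thus at most $12\ell(Z_j)$. The final move costs at most $H$, so it suffices to prove

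$$
\sum_j\ell(Z_j)=O(B(R)).
$$

We always have $\ell(Z_j)\le H$. For $j<J$, we also build a connected graph containing $Z_j$. Start with $P_{j+1}$ and join each $x\in O_j$ to $\pi_{j+1}(x)$. If $A_j\ne\emptyset$, add $P_j$ and the edge from $\pi_{j+1}(x)$ to $\pi_j(x)$ for one $x\in A_j$. That edge has length at most $2rM_{j+1}$. Therefore

$$
\ell(Z_j)\le8(L_j+L_{j+1})+2(|O_j|+2)\,rM_{j+1}. \tag{6}
$$

*Summing the stages.* Put $\kappa=Q/K\ge1$. We use the bound $H$ for the following at most nine stages:

- Stage $J$.
- The first stage with $M_j^2\le\kappa$. Its path is empty, so no later stage makes a pull.
- The stages with $\sqrt\kappa<M_j<\kappa^4$. There are at most six, since $(3/2)^6>8$.
- The stage with $rM_j<H\le rM_{j+1}$, if there is one.

Every other stage has $j<J$, $M_j\ge\kappa^4$ and $Q/M_j^2<K$.

If $rM_j\ge H$, then $N_i=\{x_0\}$ for all $i\ge j$. Each of these paths $P_i$ must visit $x_0$, so $Z_j=\{x_0\}$ and the stage costs nothing.

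Otherwise $rM_{j+1}<H$, and we use (6). Since $M_{j+1}/M_j\ge\sqrt2$, the quantities $rM_{j+1}$ over these stages sum to at most $4H$. Moreover, $H\ge(K-1)r\ge Kr/2$, so

$$
|O_j|\,rM_{j+1}\le rK\kappa M_j^{-1/2}\le2HM_j^{-1/4}.
$$

These terms sum to $O(H)$. Hence $\sum_j\ell(Z_j)=O(H+\sum_jL_j)$, as required.

Finally, the routes require $O(J+1)$ calls to Garg's algorithm and to a minimum spanning tree algorithm, each on at most $K$ points. ∎

### F. Proof of Corollary 1

We first show that $B(R/a)=O_a(B(R))$ for any constant $a\ge1$.

Term $j$ of $B(R/a)$ is $L(Q/(a^2M_j^2))$. If $M_j\ge a^2$, then $aM_j\le M_{j+1}$. When also $j<J$, this term is at most $L(Q/M_{j+1}^2)$, which is a term of $B(R)$.

The remaining indices have either $M_j<a^2$, or $j\ge J$ and $M_j\le a/\varepsilon$. There are $O_a(1)$ of them, and each contributes at most $H$. This proves the claim.

Now apply Proposition 2 with target $R/C_1$, and Proposition 1 with target $2000R$ and $\delta=0$. Both are admissible for a sufficiently large $C$. The claim converts both bounds to $\Theta(B(R))$. ∎

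### G. Proof of Corollary 2

A walk on the graph is also a policy in the shortest-path metric, with no greater travel. So Proposition 1 applies.

For the upper bound, consider a sweep of $Y$. Replace each edge of its minimum spanning tree by a shortest path in the graph, and take a spanning tree of the union. Walk around this tree from a point of $Y$, testing the required arms on first arrival. Lemma 3 holds for any fixed order. The walk has length at most $2\ell(Y)$ and crosses at most $2K$ edges. Each connecting move crosses at most $K$ edges.

We ignore the rewards received in transit. These rounds add regret

$$
O(K(J+1))=O(Q/\varepsilon)=O(R).
$$

Thus Proposition 2, and with it Corollary 1, carries over.

For $T\ge4K$, the target $R=\sqrt{KT}$ gives regret $O(\sqrt{KT})$. For $K\le T<4K$, this bound is trivial. The target $R=\frac12\sqrt{KT}$ has $K>Q$, so Proposition 1 gives the matching lower bound. ∎

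### H. Proof of Corollary 3

Constants here may depend on $D$. We have $\delta=O(1)$, $K=\Theta(\varepsilon^{-D})$ and $|N_j|=O((\varepsilon M_j)^{-D})$.

*The case $D\ge2$.* Any $m$ points of the unit cube lie on a path of length $O(m^{1-1/D})$ [18]. Hence $H=O(\varepsilon^{1-D})$ and $L_j=O((\varepsilon M_j)^{1-D})$. Since $H\ge(K-1)\varepsilon$, we obtain $B(R)=\Theta(\varepsilon^{1-D})$.

Let $\varepsilon_0=T^{-1/(D+2)}+S^{-1/(D-1)}$, and let $a$ be a large constant.

For the upper bound, take $\varepsilon=a\varepsilon_0$. If $\varepsilon>1/2$, the bound is trivial. Otherwise $K\le Q$ and $C_1B(R)\le S$, so Proposition 2 gives regret $O(T\varepsilon_0)$.

For the lower bound, take $\varepsilon=\varepsilon_0/a$. Then either $K>Q$ or $B(R)>8(w+1)S$. Proposition 1 gives regret $\Omega(T\varepsilon_0)$.

*The case $D=1$.* Every term of $B(R)$ is at most one. Taking $R$ to be a large multiple of $T^{2/3}$, Proposition 2 gives travel $O(\log\log T)$.

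Conversely, suppose a policy has regret at most $aT^{2/3}$ for a fixed $a$. Apply Proposition 1 with $R=2000aT^{2/3}$ and $T$ large. Then $Q=\Theta(K)$, $K\ge1/(2\varepsilon)$ and $J=\Theta(\log\log T)$.

All but $O(1)$ indices $j\le J$ satisfy $Q/M_j^2\le K/10$ and $\varepsilon M_j\le1/10$. For such an index, a feasible path visits the images of at least $0.9K$ points of $N$. Those points span a length of at least $(0.9K-1)\varepsilon\ge0.4$, and $\pi_j$ moves each by at most $0.1$. Thus $L_j\ge0.2$, and $B(R)=\Omega(\log\log T)$. ∎
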